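# Robust MISO downlink with bounded channel errors: when is dirty paper coding optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-input single-output (MISO) downlink in which the transmitter knows only that the channel of user $k$ lies in a ball of radius $\epsilon_k$ around an estimate $\tilde h_k$. Robust beamforming seeks the best linear transmitter for this model. We ask for the best among all codes, and obtain exact answers in two regimes. Let $P$ be the transmit power and $\sigma_k^2$ the noise variance.

First, if $P\epsilon_k(\|\tilde h_k\|-\epsilon_k)\le\sigma_k^2$ for all $k$, the capacity region is the intersection of the perfect-knowledge capacity regions, for any numbers of users and antennas. A two-antenna example shows that this threshold is sharp.

Second, let the estimates be linearly independent and let $\sum_kP\epsilon_k^2/\sigma_k^2\le1/5$. For each positive weight vector, robust dirty paper coding attains the weighted sum capacity exactly once $P$ exceeds a finite level, which depends on the estimates, noise variances and weights. For the sum capacity, the error condition can be relaxed to $P\epsilon_k^2/\sigma_k^2\le\kappa$ for all $k$, with any fixed $\kappa<1$. In this second regime the uncertainty causes a nonvanishing loss, and the proof rests on a new converse.

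## Introduction

A base station with several antennas sends independent messages to single-antenna users. Its channel state information at the transmitter (CSIT) is inexact. In the worst-case model, each channel lies in a known ball, and service must be guaranteed throughout the ball.

Most work on this model fixes a linear transmitter and minimizes power under signal-to-interference-plus-noise ratio (SINR) constraints [1-4]. Song, Shi, Sanjabi, Sun and Luo [1] proved that the semidefinite relaxation (SDR) of this problem is tight if $V\epsilon_k^2<\gamma_k\sigma_k^2$, where $V$ is the relaxed optimal power and $\gamma_k$ the SINR target. Ma et al. [4] gave a condition that does not involve $V$. These results identify the best beamformer. An SINR target stands for a data rate, however, and they leave open how much power that rate really requires.

With perfect CSIT, dirty paper coding (DPC) [5] is optimal [6]. With bounded errors the downlink is a compound broadcast channel, and much less is known. Exact results cover degraded families [7] and a single user [8]. For nondegraded Gaussian families, the converses mainly concern degrees of freedom [9,10]. Robust versions of DPC give achievable rates [11,12], but multiple descriptions [13] and rate splitting [14] can improve on DPC. When the error variance is of order $1/P$, as with pilot training, the loss is known to be bounded [15]. To our knowledge, the exact capacity of the nondegraded ball model has not been determined for any range of positive radii.

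This article gives two such results. Theorem 1 determines the whole capacity region under an explicit bound on the radii, and Theorem 3 shows that the bound is sharp for that characterization. Theorem 2, the main result, reaches the scale $\epsilon_k^2\sim\sigma_k^2/P$ of the condition in [1]. For linearly independent estimates, fixed positive weights and sufficiently large $P$, it shows that no code has a larger weighted sum rate than robust DPC. The equality is exact at finite power.

The converse draws on several earlier ideas. Khisti et al. [16] bounded a two-state dirty paper channel by correlating the noises of the two states, and their bound is tight in the limit of high signal power. We also use Sato's cooperative bound [17], side information that is useless for Gaussian inputs as in [18], and concavity of mutual information in the matrix signal-to-noise ratio [19]. The new step is to combine these without loss. We show that the worst channels can be arranged in symmetric pairs. Whatever a code gains against such pairs by being non-Gaussian, it loses in the cooperative bound.

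Section "System model and problem formulation" defines the capacity region, and Section "Robust dirty paper coding and its properties" describes the coding scheme. Theorems 1 and 2 are in Section "Main results", and Theorem 3 is in Section "Special case: two transmit antennas". Technical proofs follow Section "Conclusions".

*Notations:* Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathsf h$ for differential entropy, $D$ for relative entropy and $[t]^+=\max\{t,0\}$. The order $\preceq$ is the semidefinite order.

## System model and problem formulation

The base station has $M$ antennas and serves $K$ users. User $k$ receives

$$y_k=h_k^Hx+w_k,\qquad h_k\in\mathcal U_k=\{\tilde h_k+\delta:\|\delta\|\le\epsilon_k\},$$

where $w_k\sim\mathcal{CN}(0,\sigma_k^2)$ is independent over time. The channel $H=(h_1,\dots,h_K)\in\mathcal U=\prod_k\mathcal U_k$ is fixed during transmission.

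A code of length $n$ maps independent uniform messages $W_1,\dots,W_K$ to an input sequence of average power at most $P$. The encoder does not know $H$, while decoder $k$ knows $h_k$. A rate vector is achievable if the error probability, averaged over messages, tends to zero uniformly on $\mathcal U$.

Let $\mathcal C(\mathcal U,P)$ be the closure of the achievable set, and let $\mathcal C(H,P)$ be the region when $H$ is known. Clearly

$$\mathcal C(\mathcal U,P)\subseteq\bigcap_{H\in\mathcal U}\mathcal C(H,P).\tag{1}$$

In all proofs we rescale the outputs so that $\sigma_k=1$.

## Robust dirty paper coding and its properties

A *DPC scheme* consists of beamformers $G=[g_1,\dots,g_K]$ with $\sum_k\|g_k\|^2\le P$, an encoding order $\prec$, and coefficients $b_{kj}$. For $s\sim\mathcal{CN}(0,I)$ put

$$x=Gs,\qquad v_k=s_k+\sum_{j\prec k}b_{kj}s_j,\qquad m_k(h)=\min_{c\in\mathbb C}\mathbb E|v_k-c(h^Hx+w_k)|^2 .$$

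Let $\mathcal R(\mathcal U,P)$ be the closure of the set of $R\ge0$ such that

$$R_k\le\Big[\min_{h\in\mathcal U_k}\sum_t\tau_t\log\frac1{m_{k,t}(h)}\Big]^+\quad\text{for all }k,\tag{2}$$

for finitely many schemes indexed by $t$ and time fractions $\tau_t$.

**Property 1.** $\mathcal R(\mathcal U,P)\subseteq\mathcal C(\mathcal U,P)$.

*Proof.* This is a standard type of coding theorem [11,12]. Appendix 1 gives a proof that covers several encoding orders and a continuum of channels. □

**Property 2** [6]. For $\mu\ge0$, the maximum of $\mu^TR$ over $\mathcal C(H,P)$ is the maximum of $\mu^Tr$ over beamformers and orders, where

$$r_k=\log\Big(1+\frac{|h_k^Hg_k|^2}{\sigma_k^2+\sum_{j\succ k}|h_k^Hg_j|^2}\Big).$$

The result in [6] allows general covariances $S_k$. Replacing $S_k$ by $S_kh_kh_k^HS_k/(h_k^HS_kh_k)\preceq S_k$, or by zero if the denominator vanishes, shows that beamformers suffice.

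**Property 3** (Danskin's condition [20]). Let $f(\theta,a)$ and $\nabla_\theta f$ be continuous, with $a$ in a compact set. Suppose $\theta^*$ locally minimizes $\max_af(\theta,a)$ over a convex set. Then there is a finitely supported distribution on the maximizers of $f(\theta^*,\cdot)$ such that $\mathbb Ef(\cdot,a)$ has nonnegative derivative at $\theta^*$ in every feasible direction.

## Main results

### The whole capacity region for small errors

**Theorem 1.** If $P\epsilon_k(\|\tilde h_k\|-\epsilon_k)\le\sigma_k^2$ for all $k$, then

$$\mathcal C(\mathcal U,P)=\mathcal R(\mathcal U,P)=\bigcap_{H\in\mathcal U}\mathcal C(H,P).$$

*Proof.* By (1) and Property 1, it suffices to show that each $R$ in the intersection satisfies (2). We may discard users with $R_k=0$.

Let $(\mu^*,H^*)$ minimize $\max_{G,\prec}\mu^Tr$ over $H\in\mathcal U$ and $\mu\ge0$ with $\mu^TR=1$. By Property 2, the minimum is at least 1. Property 3 supplies maximizers $(G_t,\prec_t)$ and fractions $\tau_t$. Let $\bar r_k(h)=\sum_t\tau_tr_{k,t}(h)$.

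Varying $\mu$ toward the vertex supported on user $k$ gives $\bar r_k(h_k^*)\ge R_k>0$. Moreover $\mu_k^*>0$. Otherwise every maximizer would have $g_k=0$, since deleting a nonzero $g_k$ and scaling up the other beams would increase the objective. Hence $h_k^*$ satisfies the first-order condition for minimizing $\bar r_k$ over $\mathcal U_k$.

Fix $k$ and drop this index. For scheme $t$, put $B=\sum_{j\succ k}g_jg_j^H$ and

$$N=1+h^{*H}(gg^H+B)h^*,\qquad c=\frac{g^Hh^*}{N},\qquad m_t^*=1-\frac{|g^Hh^*|^2}{N},\qquad \chi_t=\frac{|c|^2}{m_t^*}.$$

Then $r_t(h^*)=-\log m_t^*$, and differentiation gives

$$\psi_t:=\frac{\partial r_t}{\partial\bar h}(h^*)=cg-\chi_tBh^*,\qquad h^{*H}\psi_t=\chi_t .$$

Choose Costa's coefficients $b_{kj}=c\,h^{*H}g_j$. On the channel $h=h^*+d$,

$$v_k-cy_k=m_t^*s_k-c\sum_{j\succ k}h^{*H}g_js_j-cw_k-c\,d^Hx .$$

Taking the variance yields

$$m_t(h)/m_t^*\le1-2\,\mathrm{Re}(d^H\psi_t)+\chi_tP\|d\|^2 .$$

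Let $\psi=\sum_t\tau_t\psi_t$ and $\chi=\sum_t\tau_t\chi_t$. Since $\log a\le a-1$,

$$\sum_t\tau_t\log\frac1{m_t(h)}\ge\bar r(h^*)+2\,\mathrm{Re}(d^H\psi)-\chi P\|d\|^2.\tag{3}$$

We have $h^{*H}\psi=\chi>0$, so $\psi\neq0$. The first-order condition therefore forces $h^*=\tilde h-\epsilon\psi/\|\psi\|$. It follows that

$$\chi\le\|\psi\|(\|\tilde h\|-\epsilon),\qquad \|d\|^2\le\frac{2\epsilon\,\mathrm{Re}(d^H\psi)}{\|\psi\|}\quad\text{whenever }h^*+d\in\mathcal U_k .$$

By the hypothesis, $\chi P\|d\|^2\le2\,\mathrm{Re}(d^H\psi)$. Thus (3) implies (2). □

**Remark 1.** Let $V$ be the SDR value in [1] for targets $\gamma_k$, and let $P(H)$ be the least power that supports the rates $\log(1+\gamma_k)$ when $H$ is known. Then $P(H)\le V$ on $\mathcal U$. So if $V\epsilon_k(\|\tilde h_k\|-\epsilon_k)\le\sigma_k^2$ for all $k$, the least power with which any code guarantees these rates is $\sup_{H\in\mathcal U}P(H)$.

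**Remark 2.** The hypothesis of Theorem 1 holds for all radii when $P\|\tilde h_k\|^2\le4\sigma_k^2$. For ellipsoids $\delta^HB_k\delta\le\epsilon_k^2$ with $B_k\succ0$, carry out the last step in the coordinates $B_k^{1/2}h$. The condition becomes $P\epsilon_k(\|B_k^{1/2}\tilde h_k\|-\epsilon_k)\le\lambda_{\min}(B_k)\sigma_k^2$.

### Errors of variance proportional to 1/P

At high power, Theorem 1 covers radii of order $1/P$. The next theorem covers radii of order $1/\sqrt P$, where (1) can be strict.

**Theorem 2.** Fix the noise variances, linearly independent estimates $\tilde h_1,\dots,\tilde h_K$, and weights $\mu_1\ge\dots\ge\mu_K>0$. Fix $\kappa_k\ge0$ satisfying

$$\text{(i)}\ \ \sum_k\kappa_k\le\frac15\qquad\text{or}\qquad\text{(ii)}\ \ \max_k\kappa_k<\frac{\mu_K}{\mu_1}.$$

Then there is a finite $P_0$ such that, for all $P\ge P_0$ and all radii with $P\epsilon_k^2\le\kappa_k\sigma_k^2$,

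$$\max_{R\in\mathcal C(\mathcal U,P)}\mu^TR=\max_{G,\,b}\ \sum_k\mu_k\min_{h\in\mathcal U_k}\log\frac1{m_k(h)},\tag{4}$$

where the encoding order is $1,\dots,K$.

Consequently, there is $\bar\epsilon>0$ such that $\mathcal R(\mathcal U,P)$ attains the weighted sum capacity at every power $P$, provided that $\epsilon_k\le\bar\epsilon$ and $P\epsilon_k^2\le\kappa_k\sigma_k^2$ for all $k$.

**Remark 3.** Take $M=K$, $\sigma_k=1$ and $P\epsilon_k^2=\kappa_k<1$. Appendix 2 evaluates (4) as $P\to\infty$. The sum capacity is

$$\max_{Q\succ0,\ \mathrm{Tr}\,Q=1}\Big\{\log\det(P\tilde H^HQ\tilde H)-\sum_k\log\Big(1+\kappa_k\Big\|Q-\frac{Q\tilde h_k\tilde h_k^HQ}{\tilde h_k^HQ\tilde h_k}\Big\|\Big)\Big\}+o(1).\tag{5}$$

If $K\ge2$ and some $\kappa_k>0$, this stays a positive constant below the perfect-CSIT value.

We prepare the proof of Theorem 2 with three lemmas.

**Normalization.** We may assume $M=K$. For the converse, restrict the channels to the span of the estimates. For achievability, use beams in that span, so that only the projection of each error onto the span matters.

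Rescale the input so that the power limit is 1. Then $\mathcal U_k$ has center $\sqrt P\tilde h_k$ and radius at most $\sqrt{\kappa_k}$. The symbols $O(1)$ and $o(1)$ refer to $P\to\infty$, uniformly in the radii.

Put $\lambda_j=\mu_j-\mu_{j+1}$, with $\mu_{K+1}=0$. For $Q\succ0$ and an invertible $A=[a_1,\dots,a_K]$, let $A_j=[a_1,\dots,a_j]$ and

$$f(Q,A,H)=\sum_j\lambda_j\log\det(A_j^HQA_j)-\sum_k\mu_k\log\Big(a_k^HQa_k-\frac{|h_k^HQa_k|^2}{1+h_k^HQh_k}\Big).$$

Let $F^*$ be the supremum of $\min_{H\in\mathcal U}f$ over such pairs with $\mathrm{Tr}\,Q\le1$.

For $x\sim\mathcal{CN}(0,Q)$, Gram–Schmidt orthogonalization of $a_1^Hx,\dots,a_K^Hx$ gives a DPC scheme with $v_k\propto a_k^Hx$ and $-\sum_k\mu_k\log m_k(h_k)=f$. By Property 1, it therefore suffices to prove

$$\mu^TR\le F^*\quad\text{for every achievable }R.\tag{6}$$

**Coordinates for observations.** An *observation* of $X\in\mathbb C^K$ is a linear function of $X$ plus independent nondegenerate Gaussian noise. It is equivalent to $Y_J=J^{1/2}X+Z$, where $Z\sim\mathcal{CN}(0,I)$ and $J\succeq0$. If $J\preceq J'$, then $Y_J$ is a degraded version of $Y_{J'}$.

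Given a unit vector $u$, put $I_\perp=I-uu^H$. Write, uniquely,

$$(I+J)^{-1}=\frac{(u+z)(u+z)^H}{1+p}+I_\perp-T,\tag{7}$$

with $z\in u^\perp$ and $T$ Hermitian on $u^\perp$. We identify the observation with $(p,z,T)$. For standard Gaussian $X$, (7) is the posterior covariance, and $p$ is the SINR at which $u^HX$ is seen.

Equivalently, the quadratic form of $I+J$ at $\xi u+e$, with $e\perp u$, is

$$(1+p)|\xi|^2+(e-\xi z)^HL(e-\xi z),\qquad L=(I_\perp-T)^{-1}\text{ on }u^\perp.\tag{8}$$

These coordinates preserve the order:

$$J\preceq J'\iff\begin{bmatrix}p&z^H\\z&T\end{bmatrix}\preceq\begin{bmatrix}p'&z'^H\\z'&T'\end{bmatrix}.\tag{9}$$

To see this, evaluate $(I+J)^{-1}-(I+J')^{-1}$ at $\xi u+e$ and minimize over $\xi$. For $p'>p$, the minimum is $e^H(T'-T)e-|(z'-z)^He|^2/(p'-p)$, which is the Schur complement form. For $p'\le p$, both sides of (9) require $p'=p$, $z'=z$ and $T\preceq T'$.

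In particular, a triple is an observation exactly when its block matrix is positive semidefinite and $\|T\|<1$. The weakest observation with given $p>0$ and $z$ is $\langle p,z\rangle:=(p,z,zz^H/p)$. By (8), the scalar output $(\alpha u+e)^HX+Z$, with $\alpha\ne0$, is the observation $\langle p,z\rangle$ with

$$p=\frac{|\alpha|^2}{1+\|e\|^2},\qquad z=-\frac{pe}{\alpha},\qquad\frac p{|\alpha|^2}=1-\frac{\|z\|^2}{p}.\tag{10}$$

**Lemma 1.** For large $P$, the value $F^*$ is attained at a pair $(Q,A)$ with $\mathrm{Tr}\,Q=1$, for which the $u_k=Q^{1/2}a_k$ are unit vectors and $[u_1,\dots,u_K]^{-1}=O(1)$.

Put $X=Q^{-1/2}x$, and let $\Pi_j$ project onto the span of $u_1,\dots,u_j$. Let $(u_k+z_{kj})_{k\le j}$ be the basis of this span dual to $(u_k)_{k\le j}$, and put

$$\bar z_k=\sum_{j\ge k}\frac{\lambda_j}{\mu_k}z_{kj}.$$

There are $\nu>0$, numbers $p_k\to\infty$, and finitely supported random vectors $\zeta_k\perp u_k$ with the following properties, where $\omega_k=\|\zeta_k\|^2/p_k<1$.

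(a) Relative to $u_k$, the observations $\langle p_k,\bar z_k\pm\zeta_k\rangle$ are outputs of channels in $\mathcal U_k$. If $H$ is drawn from these channels with fair signs, then $\mathbb Ef(\cdot,A,H)$ has value $F^*$ and gradient $\nu I$ at $Q$.

(b) $\nu Q\preceq\sum_j\lambda_j\Pi_j$, and $\nu=\sum_k\mu_k(1-\mathbb E\omega_k)+o(1)$.

(c) As quadratic forms on $u_k^\perp$, $\ \zeta_k\zeta_k^H/p_k\preceq(1-\omega_k)\kappa_kQ+o(1)I$. In particular, $\omega_k\le\kappa_k/(1+\kappa_k)+o(1)$.

*Proof.* See Appendix 2. □

**Inequalities that are tight at the Gaussian.** A *source* is a tuple $(W_1,\dots,W_K,X)$ with $X\in\mathbb C^{K\times n}$, of one of two kinds:

- it takes finitely many values, as for a code; or
- it is Gaussian, meaning $n=1$, $X\sim\mathcal{CN}(0,\Sigma)$ with $\Sigma\succ0$, and $W_k=u_k^HX$.

In both cases put $\Sigma=\mathbb E[XX^H]/n$. The *reference source* is the Gaussian source with $\Sigma=I$.

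For functionals $\Phi,\Psi$ of the source, we write $\Phi\lesssim\Psi$ if there is an affine function $\ell$ such that

$$\Phi\le\Psi+\ell(\Sigma)\ \text{ for every source, with equality for the reference source.}$$

Such relations can be chained and added with nonnegative weights.

Observations act on each column of $X$ with independent noise. Let $\mathsf G_J$ be the law of $Y_J$ when $X$ has i.i.d. standard Gaussian entries. Define

$$d(J)=\tfrac1nD(P_{Y_J}\|\mathsf G_J),\qquad d_k(J)=\tfrac1n\mathbb E\,D(P_{Y_J|W_k}\|\mathsf G_J),$$

$$i_k(J)=d_k(J)-d(J)=\tfrac1nI(W_k;Y_J).$$

Triples for user $k$ are always taken relative to $u_k$. We use three elementary facts.

- All three functionals are nonnegative and increasing in $J$.
- Up to affine functions of $\Sigma$, $d_k(J)$ equals both $-\mathsf h(Y_J|W_k)/n$ and $-I(X;Y_J|W_k)/n$. The same holds for $d$ without the conditioning.
- For the reference source, $d=0$ and $d_k(p,z,T)=\log(1+p)$. Hence increasing $T$ alone gives a relation $\lesssim$ for $d_k$ and for $i_k$.

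**Lemma 2.**

(a) Let $(p',z,T)$ be an observation, $p>p'$, $\zeta\perp u_k$ and $\Delta=\zeta\zeta^H/(p-p')$. If $\|T+2\Delta\|<1$, then

$$d_k(p,z+\zeta,T+\Delta)+d_k(p,z-\zeta,T+\Delta)\lesssim d_k(p',z,T)+d_k(p',z,T+2\Delta).$$

(b) Let $(q_j,z_j,T)$ be observations, $\theta$ a probability vector, and $\bar z=\sum_j\theta_jz_j$. With $L$ as in (8), suppose $p'\ge\sum_j\theta_j[q_j+(z_j-\bar z)^HL(z_j-\bar z)]$. Then

$$d_k(p',\bar z,T)\lesssim\sum_j\theta_jd_k(q_j,z_j,T).$$

(c) Let $(p,z,T)$ and $(p^*,z^*,T^*)$ be observations with $p^*>0$. Let $\Delta\succeq0$ on $u_k^\perp$ satisfy $(p,z,T+\Delta)\preceq(p^*,z^*,T^*)$. For $0\le\rho\le1$,

$$d_k(p,z,T+\rho\Delta)\lesssim d_k(p,z,T)+\rho\big[d_k(p^*,z^*,T^*)-d_k\langle p^*,z^*\rangle\big].$$

*Proof.* See Appendix 3. □

We next introduce a cooperative receiver for users $1,\dots,j$. For a large constant $q$, put $q_j=jq$ and

$$J_j=(1+q_j)\sum_{k\le j}u_ku_k^H-\Pi_j\succeq0 .$$

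Then

$$(I+J_j)^{-1}=I-\Pi_j+\frac1{1+q_j}\sum_{k\le j}(u_k+z_{kj})(u_k+z_{kj})^H.$$

So for $k\le j$, writing $\Pi_{kj}=\Pi_j-u_ku_k^H$,

$$J_j=(q_j,z_{kj},T_{kj}),\qquad T_{kj}\succeq(1-O(1/q))\Pi_{kj}.\tag{11}$$

Define

$$S_{kj}=d_k(J_j)-d_k\langle q_j,z_{kj}\rangle,\qquad \Theta_j=\tfrac1nD(P_{W_1\cdots W_j}\|P_{W_1}\times\dots\times P_{W_j}).$$

**Lemma 3.** If $\alpha_k\ge0$ and $\sum_{k\le j}\alpha_k\le1$, then

$$\sum_{k\le j}\big[i_k\langle q_j,z_{kj}\rangle+\alpha_kS_{kj}\big]\lesssim\Theta_j .$$

*Proof.* We have $S_{kj}\le[i_k(J_j)-i_k\langle q_j,z_{kj}\rangle]+d(J_j)$, and the bracket is nonnegative. So the left side is at most $\sum_{k\le j}i_k(J_j)+d(J_j)$.

The chain rule and data processing give $\sum_{k\le j}i_k(J_j)\le I(X;Y_{J_j})/n+\Theta_j$. The sum $I(X;Y_{J_j})/n+d(J_j)$ is affine in $\Sigma$.

For the reference source, every step is an equality. Indeed, $W_1,\dots,W_j$ are then independent given $Y_{J_j}$, which depends on $X$ only through them. □

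*Proof of Theorem 2.* We choose a small $\eta>0$, then a large $q$, and finally a large $P$. Put $p'=(K+1)q$.

The vectors $z_{kj}$ are bounded and lie in the range of $\Pi_{kj}$. By (9) and (11), we can therefore fix $q$, independently of $P$, so that

$$\|z_{kj}\|^2\le\eta q/2,\qquad\|z_{kj}-\bar z_k\|^2\le\eta q,$$

$$\big(q_j,z_{kj},(1-\eta)\Pi_{kl}\big)\preceq J_l\qquad(k\le j\le l).\tag{12}$$

*Step 1: passing to the cooperative receivers.* Let $\beta_i\ge0$ and $\sum_i\beta_i\le1-2\eta$. Suppose $\eta I\preceq T\preceq\sum_i\beta_i\Pi_i$ as forms on $u_k^\perp$, and put

$$\rho_i=\frac{\beta_i}{1-2\eta-\sum_{i'<i}\beta_{i'}}\qquad(\rho_i=0\text{ if }\beta_i=0).$$

Lemma 2(b) gives $\mu_kd_k(p',\bar z_k,T)\lesssim\sum_{j\ge k}\lambda_jd_k(q_j,z_{kj},T)$.

For each $j$, start from $\langle q_j,z_{kj}\rangle$. For $i=1,\dots,K$ in turn, add $\beta_i\Pi_{kl}$ to the third coordinate, where $l=\max\{i,j\}$. Before this addition, that coordinate is at most $(\eta+\sum_{i'<i}\beta_{i'})\Pi_{kl}$. By (12), Lemma 2(c) applies with $J_l$ and $\Delta=(1-2\eta-\sum_{i'<i}\beta_{i'})\Pi_{kl}$. So the addition increases $d_k$ by at most $\rho_iS_{kl}$.

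The final third coordinate dominates $T$. Collecting terms gives

$$\mu_kd_k(p',\bar z_k,T)\lesssim\sum_{j\ge k}\lambda_jd_k\langle q_j,z_{kj}\rangle+\sum_{l\ge k}\Big[\lambda_l\sum_{i\le l}\rho_i+\rho_l(\mu_k-\mu_l)\Big]S_{kl}.\tag{13}$$

*Step 2: a pair of worst channels.* Fix a value of $\zeta_k$. Put $\Delta=\zeta_k\zeta_k^H/(p_k-p')$ and

$$J^\pm=(p_k,\bar z_k\pm\zeta_k,\eta I_\perp+\Delta).$$

By Lemma 1(c), $\|\Delta\|=\omega_k+o(1)$ is bounded away from $1/2$ from below. So for small $\eta$ we have $\|\eta I_\perp+2\Delta\|<1$. The triples $J^\pm$ dominate $(p',\bar z_k,\eta I_\perp)$ and are therefore observations.

They dominate the actual outputs $\langle p_k,\bar z_k\pm\zeta_k\rangle$. For large $P$ they also dominate every $\langle q_j,z_{kj}\rangle$, by (9), because

$$\frac{(\bar z_k-z_{kj}\pm\zeta_k)(\bar z_k-z_{kj}\pm\zeta_k)^H}{p_k-q_j}=\Delta+o(1).$$

Hence

$$i_k\langle p_k,\bar z_k\pm\zeta_k\rangle\lesssim d_k(J^\pm)-d(J^\pm)\lesssim d_k(J^\pm)-\sum_{j\ge k}\frac{\lambda_j}{\mu_k}d\langle q_j,z_{kj}\rangle.$$

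By Lemma 2(a),

$$d_k(J^+)+d_k(J^-)\lesssim d_k(p',\bar z_k,\eta I_\perp)+d_k(p',\bar z_k,\eta I_\perp+2\Delta).$$

Apply (13) to both terms on the right. Average over the sign and over $\zeta_k$, and sum over $k$. We obtain

$$\sum_k\mu_k\mathbb E\,i_k\langle p_k,\bar z_k\pm\zeta_k\rangle\lesssim\sum_l\sum_{k\le l}\big[\lambda_li_k\langle q_l,z_{kl}\rangle+c_{kl}S_{kl}\big],\tag{14}$$

where $c_{kl}\ge0$ is the expected average of the two brackets from (13).

*Step 3: the $\beta_i$ can be chosen so that $\sum_{k\le l}c_{kl}\le\lambda_l$ for every $l$.* For $T=\eta I_\perp$, take $\beta_K=\eta$ and all other $\beta_i=0$. This contributes $O(\eta)$ for $l=K$ and nothing for $l<K$. Recall that $\lambda_K=\mu_K>0$. It remains to treat $T=\eta I_\perp+2\Delta$.

Under (i), Lemma 1 gives $\nu\ge\frac56\mu_1-o(1)$ and

$$2\Delta\preceq\frac{2\kappa_k}{\nu}\sum_i\lambda_i\Pi_i+o(1)I\quad\text{on }u_k^\perp.$$

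Put $t_k=12\kappa_k/5$, so that $\sum_kt_k\le12/25$. Take $\beta_i=t_k\lambda_i/\mu_1$, and add $2\eta$ to $\beta_K$. The bracket in (13) is at most $\lambda_l[2t_k/(1-t_k)+O(\eta)]$. Therefore

$$\sum_{k\le l}c_{kl}\le\lambda_l\Big[\sum_k\frac{t_k}{1-t_k}+O(\eta)\Big]\le\lambda_l\Big[\frac{12}{13}+O(\eta)\Big]\le\lambda_l .$$

Under (ii), take $\beta_K=2\omega_k+2\eta$ and all other $\beta_i=0$. Then $c_{kl}=0$ for $l<K$, and $c_{kK}=\mu_k\mathbb E\omega_k+O(\eta)$. With $\kappa=\max_k\kappa_k$, Lemma 1 gives

$$\sum_k\mu_k\mathbb E\omega_k\le\kappa\|Q\|\sum_k\mu_k(1-\mathbb E\omega_k)+o(1)=\kappa\nu\|Q\|+o(1)\le\kappa\mu_1+o(1).$$

Since $\kappa\mu_1<\mu_K$, the claim again holds for small $\eta$ and large $P$.

*Step 4: identifying the affine function.* By Step 3, Lemma 3 applies to each $l$ in (14) with $\lambda_l>0$, and the remaining terms vanish. So there is an affine $\ell$ such that, for every source,

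$$\Phi:=\frac1n\sum_k\mu_k\mathbb E_HI(W_k;y_k)-\sum_j\lambda_j\Theta_j\le\ell(\Sigma),$$

with equality for the reference source. Here $H$ has the distribution in Lemma 1(a).

For a Gaussian source, direct evaluation gives $\Phi=\mathbb Ef(Q^{1/2}\Sigma Q^{1/2},A,H)$. This smooth function of $\Sigma$ lies below $\ell$ and touches it at $\Sigma=I$. Thus $\ell$ is its tangent, and Lemma 1(a) gives

$$\ell(\Sigma)=F^*+\nu\big(\mathrm{Tr}(Q\Sigma)-1\big).$$

For a code, $\Theta_j=0$ and $\mathrm{Tr}(Q\Sigma)\le1$. Fano's inequality, applied to the finitely many channels in the support of $H$, now gives (6). This proves (4).

For the last assertion, choose $\bar\epsilon$ with $P_0\bar\epsilon\|\tilde h_k\|\le\sigma_k^2$ for all $k$. Theorem 1 then covers $P<P_0$. □

## Special case: two transmit antennas

The threshold in Theorem 1 cannot be raised, even for two users with orthogonal estimates.

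**Theorem 3.** Let $M=K=2$ and $\sigma_1=\sigma_2=1$. Let $\tilde h_1=(1,0)^T$ with $\epsilon_1=0$, and $\tilde h_2=(0,a)^T$ with $\epsilon_2=\epsilon$. If $P\epsilon(a-\epsilon)>1$, the inclusion (1) is strict.

*Proof.* Choose $p\in(0,P)$ with $(P-p)\epsilon(a-\epsilon)>1$, and put

$$R_1=\log(1+P-p),\qquad R_2=\log\big(1+(a-\epsilon)^2p\big).$$

This pair lies in every $\mathcal C(H,P)$: use one antenna for each user and encode user 2 last.

Suppose that robust codes approach this pair, and let $x_1,x_2$ be the two antenna sequences. We omit terms of order $o(n)$. By Fano's inequality,

$$\mathsf h(y_1|W_2)\ge n\log\pi e(1+P-p).\tag{15}$$

In particular, the second antenna uses power at most $p$.

For small $\delta>0$, put $a_\delta=a-\sqrt{\epsilon^2-\delta^2}$ and $q=\delta^2(P-p)$. The channels $(\pm\delta,a_\delta)^T$ lie in $\mathcal U_2$. Following [16], realize their outputs as

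$$y_\pm=(a_\delta x_2+Z_0)\pm(\delta x_1+Z_1),$$

with independent Gaussian noises of variances $(1+q)/2$ and $(1-q)/2$.

We can write $\delta x_1+Z_1$ as $\delta y_1$ plus independent noise of variance $(1-q)/2-\delta^2$. The conditional entropy power inequality [21] and (15) give

$$\mathsf h(\delta x_1+Z_1|W_2)\ge n\log\pi e\frac{1+q}2.$$

Therefore

$$\mathsf h(y_+|W_2)+\mathsf h(y_-|W_2)\ge n\log4+\mathsf h(\delta x_1+Z_1|W_2)+\mathsf h(Z_0)\ge2n\log\pi e(1+q).$$

For $\delta\le a_\delta$, the average power of the two outputs is at most $1+q+a_\delta^2p$. Hence

$$R_2\le\log\Big(1+\frac{a_\delta^2\,p}{1+q}\Big).$$

But for small $\delta$,

$$\frac{a_\delta^2}{1+q}=(a-\epsilon)^2\Big[1+\delta^2\Big(\frac1{\epsilon(a-\epsilon)}-(P-p)\Big)+O(\delta^4)\Big]<(a-\epsilon)^2,$$

which is a contradiction. □

## Conclusions

For the ball uncertainty model, we have determined the whole capacity region when $P\epsilon_k(\|\tilde h_k\|-\epsilon_k)\le\sigma_k^2$. This is the sharp threshold for the worst-case perfect-CSIT bound to be attainable in every channel geometry. For linearly independent estimates, high power and error variance up to a constant multiple of $1/P$, we have determined weighted sum capacities exactly. In both regimes, multiple descriptions, rate splitting and non-Gaussian signaling cannot improve on robust DPC.

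The level $P_0$ in Theorem 2 is not explicit and depends on the weights, so that theorem does not describe the whole boundary at one fixed power. We do not claim that the constants in (i) and (ii) are sharp.

## Appendices

### Appendix 1: proof of Property 1

By continuity, we may assume that each scheme has power strictly below $P$. We may also assume that each nonzero $R_k$ is at least $3\delta$ below its bound in (2), for some $\delta>0$. Divide the block into phases of lengths $n_t=\tau_tn+O(1)$.

We use the Poisson functional representation [22]. Given a unit-rate Poisson process of points $(v,T)$ in $\mathbb C^{n_t}\times(0,\infty)$ and a density $\varphi$, the point minimizing $T/\varphi(v)$ has $v\sim\varphi$. The minimum is exponential with mean 1.

Draw an independent process for every user, phase and message. In phase $t$, treat the users in their encoding order. For user $k$, select a point from the process of its message, with $\varphi$ the density of $\mathcal{CN}(\sum_{j\prec k}b_{kj}s_j,I)$. Put $s_k=v-\sum_{j\prec k}b_{kj}s_j$, and transmit $G_ts$. The entries of $s$ are i.i.d. standard Gaussian.

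Fix $h\in\mathcal U_k$, and let $c_t$ attain $m_{k,t}(h)$. Except with exponentially small probability, uniformly in $h$, the transmitted energy is at most $nP$ and the selected points satisfy

$$T\le(\pi e)^{-n_t}e^{n_t\delta},\qquad\|v-c_ty_{k,t}\|^2\le n_tm_{k,t}(h)e^\delta\qquad\text{for all }t.$$

The decoder looks for the unique message whose processes contain such a point in every phase. The processes of an unsent message are independent of the output. A ball of squared radius $n_tr$ has volume at most $(\pi er)^{n_t}$. So an unsent message passes the test with probability at most

$$\prod_t\big(m_{k,t}(h)e^{2\delta}\big)^{n_t}.$$

A union bound shows that the error probability is exponentially small.

Replace codewords of energy above $nP$ by zero. Take a $1/n$-net of each $\mathcal U_k$, of size polynomial in $n$. Some realization of the processes has vanishing error at all net points.

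For any other $h$, decode as for the nearest net point. For each codeword, the two output laws have relative entropy at most $P/n$. Pinsker's inequality completes the proof. □

### Appendix 2: proof of Lemma 1 and of (5)

*Existence.* The function $f$ is unchanged by scaling $a_k$, so normalize $\|u_k\|=1$. Let $p_k$ be the least value of $p$ in (10) over the channels $Q^{1/2}h=\alpha u_k+e$ with $h\in\mathcal U_k$. Then

$$\min_Hf=\sum_j\lambda_j\log\det(A_j^HQA_j)+\sum_k\mu_k\log(1+p_k).\tag{16}$$

Each determinant is at most 1, and $p_k=O(P)$. The choice $Q=I/K$, $a_k\propto\tilde h_k$ gives $\sum_k\mu_k\log P-O(1)$. Any pair that is at least as good therefore has $p_k$ of order $P$, and has $\det(A^HQA)$ bounded away from zero.

Applying (10) at the center of the ball shows that $e=O(1)$ and that $|\alpha|$ has order $\sqrt P$. Thus

$$Q^{1/2}\tilde h_k=(\alpha/\sqrt P)\,u_k+O(P^{-1/2}).\tag{17}$$

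It follows that $\det Q$ is bounded away from zero. All these pairs lie in a fixed compact subset of the domain. So the maximum is attained, and $[u_1,\dots,u_K]^{-1}=O(1)$.

*Stationarity.* Apply Property 3 to $-f$. We get a finitely supported distribution on worst channels such that $\mathbb Ef$ has gradient zero in $A$ and gradient $\nu I$ in $Q$. Here $\nu\ge0$ and $\nu(1-\mathrm{Tr}\,Q)=0$. Let $\langle p_k,z_k\rangle$ be the random observation of user $k$.

The $k$th estimation error in $f$ equals

$$\min_c\big[(a_k-ch_k)^HQ(a_k-ch_k)+|c|^2\big].$$

At the minimizing $c$, (7) gives $Q^{1/2}(a_k-ch_k)=(u_k+z_k)/(1+p_k)$. The two gradient conditions therefore read

$$\mathbb Ez_k=\bar z_k,\qquad\nu Q=\sum_j\lambda_j\Pi_j-\sum_k\frac{\mu_k}{1+p_k}\mathbb E(u_k+z_k)(u_k+z_k)^H.\tag{18}$$

Taking the trace, and using $\|z_k\|^2<p_k$, gives

$$\nu\,\mathrm{Tr}\,Q=\sum_k\mu_k\frac{p_k-\mathbb E\|z_k\|^2}{1+p_k}>0.\tag{19}$$

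Hence $\nu>0$ and $\mathrm{Tr}\,Q=1$.

*Pairing.* We make $z_k$ symmetric about its mean without changing (18). The argument is a form of complex rank-one decomposition [23].

To the channel $Q^{1/2}h=\alpha u_k+e$, associate the point $\xi=(\xi_1,\xi_2)=(Q^{1/2}h,1)/\alpha$ of the hyperplane $u_k^H\xi_1=1$. A point of this hyperplane comes from $\mathcal U_k$ exactly when the Hermitian form

$$\xi^H\Omega\xi=\|Q^{-1/2}\xi_1-\xi_2\sqrt P\tilde h_k\|^2-P\epsilon_k^2|\xi_2|^2$$

is nonpositive. By (10), its parameters satisfy $1/p=\|\xi\|^2-1$ and $z=p(u_k-\xi_1)$.

Let $\bar\xi$ and $C$ be the mean and covariance of the random point $\xi$. Let the unitary matrix $O$ diagonalize $C^{1/2}\Omega C^{1/2}$, and put $\xi'=C^{1/2}O\varsigma$, where $\varsigma$ is a vector of independent fair signs. Then

$$\mathbb E\xi'\xi'^H=C,\qquad \xi'^H\Omega\xi'=\mathrm{Tr}(\Omega C).$$

Multiply each value of $\xi'$ by a phase so that $\mathrm{Re}(\bar\xi^H\Omega\xi')=0$. Both points $\bar\xi\pm\xi'$ lie in the hyperplane, and the form takes the value $\mathbb E[\xi^H\Omega\xi]\le0$ at each. So both come from $\mathcal U_k$.

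They therefore satisfy $\|\bar\xi\pm\xi'\|^2-1\le1/p_k$. The average of the left side is still $1/p_k$, so all the new channels are worst channels. Their $z$-parameters have the form $\bar z_k\pm\zeta_k$, with the same mean and covariance as before.

This proves (a). Averaging $\|\bar z_k\pm\zeta_k\|^2<p_k$ over the sign gives $\omega_k<1$. Equations (18) and (19) then give (b).

*Size of $\zeta_k$.* For a pair of channels, write $Q^{1/2}h_\pm=\alpha_\pm u_k+e_\pm$ and $\delta=(h_+-h_-)/2$. Then $\|\delta\|^2\le\kappa_k$ and $\alpha_+-\alpha_-=O(1)$. Since $e_\pm=-\alpha_\pm(\bar z_k\pm\zeta_k)/p_k$,

$$I_\perp Q^{1/2}\delta=\frac{e_+-e_-}2=-\frac{\alpha_+\zeta_k}{p_k}+o(1).$$

By (10), $p_k/|\alpha_+|^2=1-\omega_k+o(1)$. Consequently

$$\zeta_k\zeta_k^H/p_k=(1-\omega_k)I_\perp Q^{1/2}\delta\delta^HQ^{1/2}I_\perp+o(1).$$

Since $\delta\delta^H\preceq\kappa_kI$ and $\|Q\|\le1$, this proves (c). □

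*Proof of (5).* As $h$ ranges over $\mathcal U_k$, $\alpha$ varies by $O(1)$. By symmetry of the ball,

$$\max\|e\|^2\ge\kappa_k\|Q^{1/2}I_\perp Q^{1/2}\|,$$

with equality if $a_k\propto\tilde h_k$. Substitute (10) and (17) into (16), with all weights equal to 1. This shows that (5) is an upper bound on $F^*$. The choice $a_k\propto\tilde h_k$, with the maximizing $Q$ in (5), attains it. □

### Appendix 3: proof of Lemma 2

Write $W=W_k$ and $u=u_k$.

(a) Let $Y$ be the observation $(p',z,T)$, with $L$ as in (8). Put

$$\omega=\frac{\zeta^HL\zeta}{p-p'}<\frac12,\qquad a=\sqrt{\frac{p-p'}{1-\omega}},\qquad l=\frac{L\zeta}{\sqrt{(p-p')(1-\omega)}}.$$

Take independent Gaussian noises $Z_0,Z_1$ with variances

$$n_0=\frac1{2(1-\omega)},\qquad n_1=1-n_0=\frac{1-2\omega}{2(1-\omega)}.$$

Set $E=I_\perp X-zu^HX$ and

$$V_0=a\,u^HX+Z_0,\qquad V_1=l^HE+Z_1,\qquad V_\pm=V_0\mp V_1 .$$

The Sherman–Morrison formula gives

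$$(I_\perp-T-\Delta)^{-1}=L+ll^H,\qquad(I_\perp-T-2\Delta)^{-1}=L+ll^H/n_1 .$$

Also $(L+ll^H)\zeta=al$ and $p-p'+a\,\zeta^Hl=a^2$. Comparing the forms (8), we find that $(Y,V_\pm)$ is the observation $(p,z\pm\zeta,T+\Delta)$. Likewise, $(Y,V_1)$ is $(p',z,T+2\Delta)$.

For every source,

$$\mathsf h(V_+|Y,W)+\mathsf h(V_-|Y,W)\ge n\log4+\mathsf h(V_0,V_1|Y,W)\ge n\log4+\mathsf h(V_1|Y,W)+\mathsf h(Z_0).$$

For the reference source, $V_0-Z_0$ is a function of $W$, so the second inequality is an equality. Given $(Y,W)$, the variables $V_0$ and $V_1$ are independent Gaussians, with variances $n_0$ and $l^HL^{-1}l+n_1=n_0$. So $V_+$ and $V_-$ are conditionally independent, and the first inequality is also an equality.

Adding $2\mathsf h(Y|W)$ to both sides proves (a).

(b) We use the following theorem of Lamarca, as presented in [19]: for a fixed input law, $J\mapsto I(X;J^{1/2}X+Z)$ is concave on the positive semidefinite cone. Our inputs are finitely valued or Gaussian. The complex $n$-letter case follows by passing to real coordinates, in which the information matrix is linear in $J$.

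By (8), the information matrix of $(p',\bar z,T)$ exceeds the $\theta$-average of those of the $(q_j,z_j,T)$ by a nonnegative multiple of $uu^H$. Monotonicity and concavity, conditionally on $W$, give

$$I(X;Y_{(p',\bar z,T)}|W)\ge\sum_j\theta_jI(X;Y_{(q_j,z_j,T)}|W).$$

For the reference source, every mutual information here equals $\log\det L$. This proves (b).

(c) Represent each observation by the posterior mean of $X$ computed under the standard Gaussian prior. This is an equivalent statistic. Let $\hat X_t$ represent $(p,z,T+t\Delta)$, and let $\hat X_*$ represent $(p^*,z^*,T^*)$. By (9), we can realize them as a Markov chain

$$(W,X)\to\hat X_*\to\hat X_1\to\hat X_\rho\to\hat X_0,$$

whose kernels do not depend on the source. By (7) and (10), $\hat U=u^H\hat X_*$ is the observation $\langle p^*,z^*\rangle$.

When $X$ is standard Gaussian, the posterior means $\hat X_0,\hat X_\rho,\hat X_1,\hat X_*$ have independent increments. By (7), $\hat X_t-\hat X_0$ has covariance $t\Delta$. Thus $B=\hat X_1-\hat X_0$ satisfies $u^HB=0$, and it is independent of $(\hat X_0,\hat U)$ under the Gaussian law.

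The law of $(\hat X_\rho,\hat X_0)$ given $(\hat X_1,W)$ is the same for every source. So for every source,

$$\hat X_\rho-\hat X_0=\rho B+Z',$$

where $Z'$ has i.i.d. $\mathcal{CN}(0,\rho(1-\rho)\Delta)$ columns and is independent of $(B,\hat X_0,W)$.

For statistics $Y,Y'$ of the chain, let $\mathsf D(Y|Y',W)$ be the expected relative entropy of $P_{Y|Y',W}$ with respect to the law of $Y$ given $Y'$ under standard Gaussian $X$.

The entropy power inequality [21] states that, for independent $B$ and $Z$,

$$\mathsf h(\sqrt\rho\,B+\sqrt{1-\rho}\,Z)\ge\rho\,\mathsf h(B)+(1-\rho)\mathsf h(Z).$$

Apply it on the range of $\Delta$, with $Z$ Gaussian of covariance $\Delta$, and add the second-moment terms. It shows that the passage from $B$ to $\rho B+Z'$ contracts relative entropy to the Gaussian law by the factor $\rho$. Hence

$$\begin{aligned}n\big[d_k(p,z,T+\rho\Delta)-d_k(p,z,T)\big]&=\mathsf D(\hat X_\rho-\hat X_0|\hat X_0,W)\\&\le\rho\,\mathsf D(B|\hat X_0,W)\\&\le\rho\,\mathsf D(B|\hat X_0,\hat U,W)\\&\le\rho\,\mathsf D(\hat X_*|\hat U,W).\end{aligned}$$

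The second inequality is convexity of relative entropy, since the Gaussian law of $B$ does not depend on $(\hat X_0,\hat U)$. The third follows from the chain rule and data processing.

The last expression equals $n\rho\,[d_k(p^*,z^*,T^*)-d_k\langle p^*,z^*\rangle]$. Both ends of the chain vanish for the reference source, which proves (c). □

## References

1. E Song, Q Shi, M Sanjabi, R-Y Sun, Z-Q Luo, Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight? *EURASIP J. Wirel. Commun. Netw.* **2012**, 243 (2012)
2. N Vučić, H Boche, Robust QoS-constrained optimization of downlink multiuser MISO systems. *IEEE Trans. Signal Process.* **57**(2) (2009)
3. G Zheng, K-K Wong, T-S Ng, Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions. *EURASIP J. Adv. Signal Process.* **2008**, 609028 (2008)
4. W-K Ma, J Pan, AM-C So, T-H Chang, Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result. *IEEE Trans. Signal Process.* **65**(7) (2017)
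5. M Costa, Writing on dirty paper. *IEEE Trans. Inf. Theory* **29**(3) (1983)
6. H Weingarten, Y Steinberg, S Shamai, The capacity region of the Gaussian multiple-input multiple-output broadcast channel. *IEEE Trans. Inf. Theory* **52**(9) (2006)
7. H Weingarten, T Liu, S Shamai, Y Steinberg, P Viswanath, The capacity region of the degraded multiple-input multiple-output compound broadcast channel. *IEEE Trans. Inf. Theory* **55**(11) (2009)
8. S Loyka, CD Charalambous, On the compound capacity of a class of MIMO channels subject to normed uncertainty. *IEEE Trans. Inf. Theory* **58**(4) (2012)
9. H Weingarten, S Shamai, G Kramer, On the compound MIMO broadcast channel, in *Proc. Information Theory and Applications Workshop* (2007)
10. AG Davoodi, SA Jafar, Aligned image sets under channel uncertainty: settling conjectures on the collapse of degrees of freedom under finite precision CSIT. *IEEE Trans. Inf. Theory* **62**(10) (2016)
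11. P Mitran, N Devroye, V Tarokh, On compound channels with side information at the transmitter. *IEEE Trans. Inf. Theory* **52**(4) (2006)
12. A Bennatan, D Burshtein, On the fading-paper achievable region of the fading MIMO broadcast channel. *IEEE Trans. Inf. Theory* **54**(1) (2008)
13. M Benammar, P Piantanida, S Shamai, On the compound broadcast channel: multiple description coding and interference decoding. *IEEE Trans. Inf. Theory* **66**(1) (2020)
14. Y Mao, B Clerckx, Beyond dirty paper coding for multi-antenna broadcast channel with partial CSIT: a rate-splitting approach. arXiv:1912.05409 (2019)
15. G Caire, N Jindal, M Kobayashi, N Ravindran, Multiuser MIMO achievable rates with downlink training and channel state feedback. *IEEE Trans. Inf. Theory* **56**(6) (2010)
16. A Khisti, U Erez, A Lapidoth, GW Wornell, Carbon copying onto dirty paper. *IEEE Trans. Inf. Theory* **53**(5) (2007)
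17. H Sato, An outer bound to the capacity region of broadcast channels. *IEEE Trans. Inf. Theory* **24**(3) (1978)
18. VS Annapureddy, VV Veeravalli, Gaussian interference networks: sum capacity in the low-interference regime and new outer bounds on the capacity region. *IEEE Trans. Inf. Theory* **55**(7) (2009)
19. G Reeves, HD Pfister, A Dytso, Mutual information as a function of matrix SNR for linear Gaussian channels, in *Proc. IEEE ISIT* (2018)
20. JM Danskin, *The Theory of Max-Min* (Springer, 1967)
21. A Dembo, TM Cover, JA Thomas, Information theoretic inequalities. *IEEE Trans. Inf. Theory* **37**(6) (1991)
22. CT Li, A El Gamal, Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* **64**(11) (2018); see also CT Li, V Anantharam, arXiv:1812.03616
23. Y Huang, S Zhang, Complex matrix decomposition and quadratic programming. *Math. Oper. Res.* **32**(3) (2007)
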